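# Online Optimization of LTI Systems Under Bounded Multiplicative Attacks: Nearly Optimal Rates from One Intact Packet per Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known, stable LTI plant that must be steered to the minimizer of a time-varying cost, using gradient measurements that arrive in periodic packets. An attacker may multiply the packets by arbitrary matrices of norm at most $\bar M$, provided that one of any $W$ consecutive packets is left intact. The controller knows $W$ and $\bar M$, but not which packets are intact. For smooth strongly convex costs with condition number $Q$, and for every fixed $W$ and $\bar M$, we show that a deterministic controller makes the optimizer exponentially input-to-state stable. Its time constant is the larger of the plant's own time constant and $Q^{1/2+o(1)}$ packet periods, in every dimension. The exponent $1/2$ is optimal even without attacks. For costs that only satisfy the Polyak–Łojasiewicz inequality and have a unique minimizer, we obtain $Q^{O(W)}$ periods. For $\bar M\ge2$, we also prove that acceleration is impossible when $W\ge 9\ln Q$, and when the controller holds its set points for too long. The controller uses unconstrained inputs between packets and unrestricted computation, and its stability gain is not explicit.

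## 1. Introduction

This paper studies how fast a Linear Time Invariant (LTI) system can be driven to the solution of an optimization problem when most of its feedback is false. The question comes from the work of Galarza-Jimenez, Bianchin, Poveda, and Dall'Anese [1], in which an attacker intermittently multiplies the gradient signal by a matrix of norm at most $\bar M$. For a cost with smoothness constant $\ell$ and Polyak–Łojasiewicz (PL) constant $\mu$, they prove stability of a gradient-flow controller. Their condition requires the fraction of time under attack to be below $\mu/(\mu+\bar M\ell)$, which vanishes as the cost becomes ill-conditioned.

We ask what is possible when the controller can be designed freely and receives one gradient packet per period. If bursts are bounded and fewer than half of the packets are attacked, it can repeat each measurement and take a majority vote. From one half onward, a false value can be as frequent as the true one, and a measurement leaves several possible gradients. Following all of them through an optimization algorithm produces exponentially many trajectories. We show that the accelerated rate can nevertheless be retained for strongly convex costs, up to a subpolynomial factor.

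**Related Works.** Feedback-based optimization of dynamical systems is studied in [2,3]. Under denial of service, extremum seeking can tolerate any attack fraction below one [4], but in that model information is lost and never falsified. Convex optimization with corrupted subgradients is analyzed in [5,6], with guarantees that depend on the total amount of corruption. Accelerated methods are known for the inexact gradients produced by Byzantine-robust aggregation [7], and for oracles that are accurate with sufficiently high probability [8]. Returning a short list of candidates when most data are untrusted is the approach of [9], in a statistical setting. We are not aware of an accelerated rate when an adaptive adversary falsifies a majority of the gradient queries.

Our constraint on the attacker is that of the liar's guessing game [10], where subset questions narrow an unknown integer down to a bounded list. Our pruning argument uses the mistake trees of Littlestone [11], and our use of nearly unanimous families is modeled on the "good sets" of Malliaris and Shelah [12]. Acceleration by minimization over growing subspaces is classical [13,14], as is acceleration through better-conditioned subproblems [15]. The input shaping between packets is a form of posicast control [16].

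**Contributions.** We prove three results.

i) Suppose that one of every $W$ consecutive gradient answers is correct and the others are arbitrary. For smooth strongly convex costs and fixed $W$, we show that $Q^{1/2+o(1)}$ queries locate the minimizer, to accuracy polynomially small in $Q$, up to a list of $W^W$ points.

ii) For bounded multiplicative attacks and a known stable plant, we obtain exponential input-to-state stability at the corresponding rate, limited only by the plant's own decay rate. A polynomial rate holds under the PL condition of [1].

iii) For $\bar M\geq 2$, we show that acceleration requires both short bursts and frequent changes of the set point.

**Organization.** Section 2 collects preliminaries, and Section 3 formulates the problem. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Preliminaries and Notation

Norms are Euclidean or induced by the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\|\dot w\|_t$ is the essential supremum of $\|\dot w\|$ on $[0,t]$. For a subspace $S$, we write $P_S$ for the orthogonal projector and $|z|_S$ for the distance from $z$ to $S$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants in $O(\cdot)$ are absolute. We use three known facts.

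- **(F1)** A Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ extends to $\mathbb R^m$ with the same Lipschitz constant [17].
- **(F2)** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [18].
- **(F3)** If a smooth function $F$ has a unique minimizer $z^*$ and satisfies the PL inequality $\frac12\|\nabla F(z)\|^2\ge\mu(F(z)-F(z^*))$, then $F(z)-F(z^*)\ge\frac\mu2\|z-z^*\|^2$ [19]. Hence $\|\nabla F(z)\|\ge\mu\|z-z^*\|$.

## 3. Problem Formulation

### 3.1. Nominal Model of the Plant

We consider the plant
$$\dot x=Ax+Bu+Ew,\qquad y=Cx,$$
with input $u\in\mathbb R^m$ and an unknown, locally Lipschitz exogenous signal $w$. With $G=-CA^{-1}B$ and $H=-CA^{-1}E$, the steady-state cost is
$$f(u,w)=f_u(u)+f_y(Gu+Hw).$$
We write $\nabla f$ for its gradient in $u$.

**Assumption 1.** There are $c_A,\alpha>0$ such that $\|e^{At}\|\le c_Ae^{-\alpha t}$ for all $t\ge0$.

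**Assumption 2.** The gradients of $f_u$ and $f_y$ are globally Lipschitz, and $f(\cdot,w)$ is $\ell$-smooth for all $w$. In addition, one of the following holds for all $w$:

- **(SC)** $f(\cdot,w)$ is $\mu$-strongly convex;
- **(PL)** $f(\cdot,w)$ has a unique minimizer and satisfies the PL inequality with constant $\mu$.

We denote the minimizer at time $t$ by $u^*(t)$, and set $x^*(t)=-A^{-1}(Bu^*(t)+Ew(t))$.

### 3.2. Attack Model

Fix a period $\tau>0$. At each time $t_k=k\tau$, $k\ge1$, the controller receives the packet
$$a_k=M_k\big(\nabla f_u(u(t_k))+G^\top\nabla f_y(y(t_k))\big).$$
A *controller* is a deterministic rule that selects the input on $(t_{k-1},t_k]$ from $u(0)$ and $a_1,\dots,a_{k-1}$. We call $u_k=u(t_k)$ the *set point*. The controller knows $A,B,\tau,\mu,\ell$ and the two parameters in the next definition. It has no other access to $x$, $w$, or the cost.

**Definition 1 (Admissible attacks).** Let $W\ge2$ be an integer and let $\bar M\ge1$. An attack is *$(W,\bar M)$-admissible* if $\|M_k\|\le\bar M$ for all $k$, and $M_k=I$ for at least one of any $W$ consecutive indices.

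Thus a fraction $1-1/W$ of the packets may be false. Our guarantees hold for every admissible sequence, so the attacker may be adaptive and may know the controller.

**Remark 1.** The attacks of [1] have, on any interval of length $\Delta$, at most $\kappa_1\Delta+N_0$ switches and an activation time of at most $\kappa_2\Delta+T_0$. Suppose that $W$ consecutive packets are attacked, and let $\Delta=(W-1)\tau$. Each attack-free interval between them has length at most $\tau$, so
$$\Delta\le\kappa_2\Delta+T_0+\tau(\kappa_1\Delta+N_0).$$
These attacks therefore satisfy Definition 1 for some $W$ whenever $\kappa_2+\tau\kappa_1<1$. Every time ratio $\kappa_2<1$ is covered if the period is short enough.

### 3.3. Control Objectives

Let $\mathrm{err}(t)=\|x(t)-x^*(t)\|+\|u(t)-u^*(t)\|$. The closed loop is *exponentially input-to-state stable (E-ISS) with rate $\rho$* if there is $c>0$ such that
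$$\mathrm{err}(t)\le c\big(e^{-\rho t}\,\mathrm{err}(0)+\|\dot w\|_t\big)\tag{1}$$
for all $t\geq 0$, initial conditions, exogenous signals, and admissible attacks.

**Problem 1.** Determine whether E-ISS can be achieved for given $W$ and $\bar M$, and how the achievable rate depends on the condition number of the cost.

## 4. Main Results

Throughout, $Q\ge\max\{\ell/\mu,\bar M,16\}$. For a sufficiently large absolute constant $c_0$, define
$$K_{\rm sc}=\sqrt Q\,\exp\!\Big(c_0W\sqrt{\ln Q\,\ln\ln Q}+c_0W^2\ln W\Big),\qquad K_{\rm pl}=Q^{c_0W}.$$
Neither number depends on the dimension. For fixed $W$, we have $K_{\rm sc}=Q^{1/2+o(1)}$ as $Q\to\infty$.

### 4.1. Accelerated Tracking Under Attacks

We first leave out the plant and the exogenous signal. Let $\mathcal F_{\rm sc}$ and $\mathcal F_{\rm pl}$ be the classes of $Q$-smooth functions $F$ on $\mathbb R^m$ with $F(0)=0$ and $\|\nabla F(0)\|\le1$ that satisfy (SC) and (PL), respectively, with $\mu=1$. A *procedure* deterministically and adaptively queries points $z_k$ and receives answers $a_k$.

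**Proposition 1.** There is a procedure that makes at most $K_{\rm sc}$ queries and returns a list of at most $W^W$ points, with the following property. If $F\in\mathcal F_{\rm sc}$ and $a_k=\nabla F(z_k)$ for at least one of any $W$ consecutive queries, then some point of the list is within $Q^{-4}$ of the minimizer of $F$. All queried and returned points lie in $25\mathbb B$.

The false answers in Proposition 1 are unrestricted. A list is then unavoidable, because the attacker can cycle through the gradients of $W$ different costs. The bound $\bar M$ removes this ambiguity, since it prevents the attacker from making a very small gradient look large.

**Proposition 2.** For each of the classes $\mathcal F_{\rm sc}$ and $\mathcal F_{\rm pl}$, there are $\eta\in(0,\frac12]$ and a procedure that makes at most $K_{\rm sc}$, respectively $K_{\rm pl}$, queries in $25\mathbb B$ and returns one point $\hat z\in25\mathbb B$. It satisfies $\|\nabla F(\hat z)\|\le2Q^{-2}$ for every $F$ in the class such that:

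(a) $\|a_k-\nabla F(z_k)\|\le\eta$ for at least one of any $W$ consecutive queries;

(b) $\|a_k\|\le\bar M\|\nabla F(z_k)\|+\eta$ for all $k$.

Restoring the plant and the exogenous signal gives our main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $W$ and $\bar M$ be given. There is a controller for which the closed loop is E-ISS under all $(W,\bar M)$-admissible attacks, with rate
$$\rho=\min\Big\{\alpha,\frac1{2\tau K_{\rm sc}}\Big\}\quad\text{under (SC)},\qquad \rho=\min\Big\{\alpha,\frac1{2\tau K_{\rm pl}}\Big\}\quad\text{under (PL)}.$$

**Remark 2.** The tolerance $\eta$ comes from a compactness argument. Consequently, the constant $c$ in (1) is not explicit and may depend on all problem data, including the dimension. The theorem places no bound on computation.

### 4.2. Limits of Performance

For the lower bounds, take $f_y=0$, $u(0)=0$, $\mu=1$, and $\ell=Q$. A controller *settles in $K$ packets* if $\|u_K-u^*\|\le\|u^*\|/Q$ for every (SC) cost on $\mathbb R^m$ and every admissible attack. The proof of Theorem 1 gives a controller that settles in $O(K_{\rm sc}\ln Q)$ packets for every $m$.

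**Remark 3.** The exponent $1/2$ cannot be improved uniformly in the dimension. By [20, Cor. 3], any deterministic method with $K$ exact gradient queries in dimension $2K+1$ has worst-case relative error at least $Q^{-1/4}(1-Q^{-1/2})^K$. Settling thus requires $K\ge\frac34(\sqrt Q-1)\ln Q$ even without attacks.

Attacks impose two further limits.

**Theorem 2.** Let $\bar M\ge2$, $Q\ge48$, and $m=2p$ with $p\ge1$. Suppose that a controller settles in $K$ packets. Then:

(a) $K\ge\frac14\min\{(Q/48)^p,\ e^{W/9^p}\}$.

(b) If $W\ge2\cdot9^p$ and the controller holds each set point for at least $9^p$ consecutive packets, then $K\ge\frac14(Q/48)^p$.

**Remark 4.** Theorem 1 retains the exponent $1/2$ as long as $W=o\big(\sqrt{\ln Q/\ln\ln Q}\big)$. Part (a) with $p=1$ shows that acceleration is lost once $W\ge9\ln Q$. Part (b) concerns controllers that wait for the plant to settle after each change of input. Such time-scale separation can cost an arbitrarily high power of $Q$, even for fixed $W$. This is why our controller shapes the input between packets.

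## 5. Analysis

The proof of Theorem 1 has four steps.

1. We show that a procedure with $n$ queries can be simulated under attack with $(nW)^{O(W)}$ queries. Its possible outputs can be reduced to a list whose size does not depend on $n$.
2. We apply this to costs that are well conditioned outside a known low-dimensional subspace, for which $n$ is small.
3. We reduce a general cost to such costs, by an accelerated method that is unharmed by the false entries of a list.
4. We select one entry using the bound $\bar M$, and close the loop.

### 5.1. Analysis of the Attacked Channel

In this subsection, one of any $W$ consecutive answers equals $\nabla h$ at the queried point, for a fixed function $h$. All bounds on query counts and list sizes remain valid if this hypothesis fails.

To *open* a point $z$, we query it $W$ times in a row and record the set $\mathcal L(z)$ of answers. This set contains $\nabla h(z)$. No point is opened twice. A *selection* $\sigma$ assigns to each opened point $z$ an element $\sigma(z)\in\mathcal L(z)$.

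A *challenge* consists of $W$ consecutive queries at opened points, each chosen after seeing the preceding answers. A selection *passes* the challenge if it agrees with at least one of the answers. The true selection $\nabla h$ passes every challenge.

A *run* of a procedure $\mathcal A$ is a sequence of query–answer pairs that $\mathcal A$ can generate. It is *complete* if $\mathcal A$ has halted. The run of a selection $\sigma$ is obtained by answering according to $\sigma$.

**Lemma 1.** Let $\mathcal A$ make at most $n$ queries, and set $n'=n(2n)^W$. With at most $2W^2n'$ queries, we can open at most $n'$ points and produce a family of fewer than $(2n)^W$ complete runs. This family contains the run of every selection that passes all the challenges made.

*Proof.* A run *contradicts* the answer $a$ at $z$ if it contains a pair $(z,a')$ with $a'\ne a$.

Consider $R\ge2$ runs, none a prefix of another. Follow them from the start, keeping at each step those with the most frequent next answer. After at most $n$ steps one run remains. At some step, therefore, at least $(R-1)/n\ge R/(2n)$ runs are left behind. At the point queried in that step, every possible answer is contradicted by at least $R/(2n)$ runs.

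Given at least $(2n)^W$ runs, query such a point, restrict attention to the runs that contradict the answer, and repeat. After $W$ queries, some run has contradicted all the answers. No selection that agrees with this run passes the challenge, so we may delete the run.

Now start from the empty run and perform $n$ rounds. In each round, open the next query point $z$ of every incomplete run, and extend the run by each element of $\mathcal L(z)$. Then delete runs as above until fewer than $(2n)^W$ remain. At most $n'$ points are opened and at most $Wn'$ runs are deleted. Each of these operations costs $W$ queries. $\blacksquare$

The size of this family grows with $n$. To remove that dependence, we use the fact that gradients constrain one another in pairs.

Let $L=3Q$, let $S$ be a known subspace, and let $\Pi=I-P_S$. We call a set of pairs $(z,g)$ *consistent* if $\|g\|\le1$ whenever $z=0$, and any two pairs satisfy
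$$\langle\Delta g,\Delta z\rangle\ge\max\Big\{\|\Delta z\|^2+Q\|\Pi\Delta z\|^2,\ \tfrac1L\|\Delta g\|^2\Big\},\tag{2}$$
where $\Delta z$ and $\Delta g$ are their differences. Given $\epsilon\in(0,1)$, a *certificate* is a pair with $\|g\|\le\epsilon$. By (2), two certificates in a consistent set have their points within $2\epsilon$ of each other.

**Lemma 2.** Suppose that the graph of $\nabla h$ is consistent. Suppose also that $\mathcal A$ makes at most $n$ queries and that each of its complete consistent runs ends with a certificate. With at most $(2nW)^{3W}$ queries, we can produce a list of at most $N=W^W$ points, one of which is within $5\epsilon$ of the minimizer of $h$.

*Proof.* Apply Lemma 1, and let $Y$ be the set of opened points. No further points will be opened. Call a selection *live* if its graph is consistent and it has passed all challenges so far. The true selection is always live. By Lemma 1, the run of a live selection $\sigma$ stays in $Y$ and ends with a certificate. We denote the point of that certificate by $z(\sigma)\in Y$.

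Suppose that live selections yield $N$ points $z^1,\dots,z^N$ at mutual distances greater than $4\epsilon$. Let $\mathcal H_i$ be the set of live selections with $z(\sigma)=z^i$. Let $\pi$ be the measure that spreads mass one uniformly over each $\mathcal H_i$.

*Claim.* If $\mathcal G\subseteq\bigcup_i\mathcal H_i$ and $\pi(\mathcal G)\ge2$, there is a point of $Y$ at which every possible answer disagrees with a subset of $\mathcal G$ of mass at least $\pi(\mathcal G)/W$.

Suppose not. Then each $z\in Y$ has a value $\bar\sigma(z)\in\mathcal L(z)$ from which a mass of less than $\pi(\mathcal G)/W$ dissents. By the union bound, on any $W$ points some member of $\mathcal G$ agrees with $\bar\sigma$. A consistency condition involves at most two points, and a challenge involves at most $W$. Hence $\bar\sigma$ is itself live, and it has a certificate at $z(\bar\sigma)$.

The members of $\mathcal G$ that agree with $\bar\sigma$ at $z(\bar\sigma)$ have mass greater than $\pi(\mathcal G)/2\ge1$. Each such member $\sigma$ contains this certificate as well as its own, so $\|z(\sigma)-z(\bar\sigma)\|\le2\epsilon$. These members therefore lie in a single $\mathcal H_i$, which has mass one. This contradiction proves the claim.

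Start with $\mathcal G=\bigcup_i\mathcal H_i$, which has mass $W^W$. Query the point given by the claim, and replace $\mathcal G$ by its members that disagree with the answer. The claim can be applied $W$ times, and a mass of at least one remains at the end. All remaining selections fail this challenge.

If $\mathcal H_i$ loses a fraction $p_i$ of its members, then $\sum_ip_i\ge1$. Thus $\prod_i|\mathcal H_i|$ is multiplied by $\prod_i(1-p_i)\le1/e$. We recompute $\pi$ and repeat. The product is initially at most $W^{Nn'}$, so some $\mathcal H_i$ is empty after at most $1+Nn'\ln W$ challenges. The point $z^i$ is then permanently excluded.

At most $n'$ points can be excluded, so eventually no $N$ separated points remain. We return a maximal subset of $\{z(\sigma):\sigma\text{ live}\}$ with mutual distances greater than $4\epsilon$, or $\{0\}$ if no selection is live. The true certificate is within $4\epsilon$ of a returned point, and within $\epsilon$ of the minimizer by (2). The total number of queries is at most
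$$2W^2n'+Wn'(1+Nn'\ln W)\le(2nW)^{3W}.\qquad\blacksquare$$

The selection $\bar\sigma$ in this proof need not be the gradient of a convex function. We therefore need a procedure that succeeds under consistency alone.

**Lemma 3.** Let $r=\dim S$. There is a procedure $\mathcal A$ with $n=O\big((r+1)\ln^2(Q/\epsilon)\big)$ queries, all in $25\mathbb B$, whose complete consistent runs end with a certificate.

*Proof.* The procedure halts as soon as its run contains a certificate or becomes inconsistent. It first queries $0$ and sets $\mathcal K=S\cap3\mathbb B$. It then repeats two steps.

1. Starting at the centroid of $\mathcal K$, query $z$ and receive $g$. While $\|\Pi g\|>\epsilon/(8L)$, replace $z$ by $z-\Pi g/L$ and query again.
2. Replace $\mathcal K$ by $\{v\in\mathcal K:\langle g,v-P_Sz\rangle\le0\}$.

Note that $P_Sz$ remains equal to the centroid throughout Step 1. It suffices to bound the length of a finite consistent run that contains no certificate.

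In Step 1, successive answers $g,g'$ correspond to $\Delta z=-\Pi g/L$. By (2),
$$\|\Pi g'\|^2\le\|\Pi g\|^2-2L\langle\Delta g,\Delta z\rangle+\|\Delta g\|^2\le\|\Pi g\|^2-L\langle\Delta g,\Delta z\rangle\le\tfrac23\|\Pi g\|^2.$$
Comparison with the answer at $0$ gives $\|g\|\le1+3L\le4L$ at the centroid. Step 1 therefore takes $O(\ln(Q/\epsilon))$ queries. It moves $z$ by at most $4/(1-\sqrt{2/3})<22$, so all queries lie in $25\mathbb B$. If $r=0$, Step 1 ends with a certificate, so assume $r\geq1$.

By (2), the map $z\mapsto z-g/L$ on the queried points has Lipschitz constant at most $\sqrt{1-1/L}$. By (F1), it extends to a contraction of $\mathbb R^m$, which has a fixed point $z^\circ$. Expanding the contraction inequality gives, for every pair in the run,
$$\langle g,z-z^\circ\rangle\ge\tfrac12\|z-z^\circ\|^2+\tfrac1{2L}\|g\|^2.$$
In particular, $\|z-z^\circ\|\le2\|g\|$ and $\|z^\circ\|\le2$. In Step 2 we have $\|g\|>\epsilon$, so
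$$\langle g,P_Sz-P_Sz^\circ\rangle\ge\frac{\|g\|^2}{2L}-\frac\epsilon{8L}\,2\|g\|\ge\frac\epsilon{4L}\|g\|.$$
Every cut is therefore nontrivial and retains the ball in $S$ of radius $\epsilon/(4L)$ about $P_Sz^\circ$. By (F2), there are at most $3r\ln(12L/\epsilon)$ cuts. $\blacksquare$

### 5.2. Analysis of the Accelerated Procedure

The next lemma uses a list by adding all of its points to a subspace. False entries increase the dimension, but they cannot increase the Lyapunov function.

**Lemma 4.** Let $h$ be smooth and $1$-strongly convex, with minimizer $z^*\in\mathbb B$. Suppose that $h-\frac\lambda2|\cdot|_S^2$ is convex, where $\lambda\ge1$, and let $\Lambda=q\lambda\le Q$ with $q\ge1$. For a subspace $V\supseteq S$, let $\bar z(V)$ be the minimizer of
$$h_V=h+\tfrac\Lambda2|\cdot|_V^2.$$
Let $\epsilon\in(0,1)$, and let $S=V_0\subseteq V_1\subseteq\cdots$ be subspaces such that $V_{i+1}$ contains a point within $\delta=\epsilon/Q^3$ of $\bar z(V_i)$. Then $\|\bar z(V_i)-z^*\|\le\epsilon/2$ for all $i\ge8\sqrt q\ln(8Q/\epsilon^2)$.

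*Proof.* For a given $V$, write $\bar z=\bar z(V)$ and define
$$v=P_{V^\perp}\bar z,\qquad b=P_{V^\perp}z^*,\qquad\mathcal E=h_V(\bar z)-h(z^*),\qquad\Phi=\mathcal E+\tfrac\lambda4\|b\|^2.$$
Neither $\mathcal E$ nor $\|b\|$ increases when $V$ is enlarged. The convexity assumptions give
$$\mathcal E\ge\tfrac12\|\bar z-z^*\|^2,\qquad\mathcal E\ge\tfrac\lambda2\|v-b\|^2+\tfrac\Lambda2\|v\|^2\ge\tfrac\lambda4\|b\|^2.\tag{3}$$
Together with $h_V(\bar z)\le h_V(z^*)$, this yields $\Phi\le2\mathcal E\le\Lambda\|b\|^2\le Q$. Since $\nabla h(\bar z)=-\Lambda v$, convexity also gives
$$\mathcal E\le\langle\nabla h(\bar z),\bar z-z^*\rangle+\tfrac\Lambda2\|v\|^2\le\Lambda\langle v,b\rangle.\tag{4}$$

Suppose that $\Phi>\epsilon^2/8$ at $V=V_i$. By (3) and (4), $\mathcal E\le2Q\|v\|\sqrt{\mathcal E}$, so $\|v\|>\epsilon/(8Q)$. As $Q\ge16$, it follows that $\delta\le\|v\|/(6\sqrt q)$.

Let $z\in V_{i+1}$ be within $\delta$ of $\bar z$, and mark the quantities for $V_{i+1}$ with a plus sign. Evaluating $h_{V_{i+1}}$ at $\bar z$ gives
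$$\mathcal E^+\le\mathcal E-\tfrac\Lambda2\|v\|^2+\tfrac\Lambda2\delta^2\le\mathcal E-\tfrac{3\Lambda}8\|v\|^2.$$
The vector $v'=P_{V^\perp}z$ lies in $V_{i+1}$ and satisfies $\|v'\|\le\frac76\|v\|$. By (3), $\|v\|\|b\|\le\sqrt{8q}\,\mathcal E/\Lambda$. Hence (4) gives
$$\langle v',b\rangle\ge\frac{\mathcal E}\Lambda-\delta\|b\|\ge\frac{\mathcal E}{2\Lambda},$$
and therefore
$$\|b^+\|^2\le\|b\|^2-\frac{\langle v',b\rangle^2}{\|v'\|^2}\le\|b\|^2-\frac{\mathcal E^2}{6\Lambda^2\|v\|^2}.$$
Adding the two decreases and using the arithmetic–geometric mean inequality, we obtain
$$\Phi-\Phi^+\ge\frac{3\Lambda}8\|v\|^2+\frac{\lambda\mathcal E^2}{24\Lambda^2\|v\|^2}\ge\frac{\mathcal E}{4\sqrt q}\ge\frac\Phi{8\sqrt q}.$$
Thus $\Phi\le\epsilon^2/8$ after the stated number of steps, and (3) gives the result. $\blacksquare$

**Proof of Proposition 1.** Set
$$D=\big\lceil\sqrt{\ln Q/\ln\ln Q}\,\big\rceil,\qquad q=Q^{1/D}\ge2,\qquad\epsilon_j=Q^{-4-3j}.$$
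We define solvers of levels $j=0,\dots,D$. A solver of level $j$ receives a subspace $S$ and a function $h$, equal to $F$ plus a known positive semidefinite quadratic form, such that $h-\frac{q^j}2|\cdot|_S^2$ is convex. It returns at most $W^W$ points, one of which is within $\epsilon_j$ of the minimizer of $h$.

Answers for $F$ become answers for $h$ by adding the gradient of the known quadratic form. Also $\nabla h(0)=\nabla F(0)$, so the minimizer of $h$ lies in $\mathbb B$. The required procedure is the level-$0$ solver with $h=F$ and $S=\{0\}$.

For $j<D$, the solver starts with $V=S$. It calls level $j+1$ on the subspace $V$ and the function $h+\frac{q^{j+1}}2|\cdot|_V^2$, and adds all returned points to the span of $V$. After $\lceil8\sqrt q\ln(8Q/\epsilon_j^2)\rceil$ such steps, it makes one more call and returns that list. Lemma 4 shows that this is correct.

At level $D$, the function $h$ has smoothness constant at most $Q+\sum_{j=1}^Dq^j\le3Q$. By construction, $h-\frac Q2|\cdot|_S^2$ is $1$-strongly convex. These facts, with the cocoercivity of the gradient of a smooth convex function, show that the graph of $\nabla h$ is consistent. The solver applies Lemmas 2 and 3 with $\epsilon=\epsilon_D/5$. All queried and returned points come from this level, so they lie in $25\mathbb B$.

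It remains to count queries. Since $\ln(Q/\epsilon_j)=O(\ln^2Q)$, each solver of level $j<D$ makes $O(\sqrt q\ln^2Q)$ calls. Every subspace thus has dimension $O(W^W\sqrt q\ln^3Q)$, and Lemma 3 applies with $n=O(W^W\sqrt q\ln^7Q)$. The total number of queries is at most
$$\sqrt Q\,\big(O(\ln^2Q)\big)^D\,(2nW)^{3W}.$$
Both $\ln q$ and $D\ln\ln Q$ are $O(\sqrt{\ln Q\ln\ln Q})$, so this is at most $K_{\rm sc}$. $\blacksquare$

**Proof of Proposition 2.** We first treat exact answers, that is, conditions (a) and (b) with $\eta=0$.

For $\mathcal F_{\rm sc}$, take the list of Proposition 1. For $\mathcal F_{\rm pl}$, apply Lemma 1 to $\lceil8Q\ln Q\rceil$ steps of gradient descent from $0$ with step size $1/Q$, halted before any step that would leave $2\mathbb B$. Take as the list the final iterates of the retained runs. On the true run, the optimality gap is initially at most $1/2$ and contracts by the factor $1-1/Q$ at each step. By (F3), this run stays in $2\mathbb B$ and ends within $Q^{-4}$ of the minimizer.

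In either case, query each listed point $W$ times in a row, and give it as a score the largest norm among its answers. The score of $z$ lies between $\|\nabla F(z)\|$ and $\bar M\|\nabla F(z)\|$. A point $\hat z$ of least score therefore satisfies
$$\|\nabla F(\hat z)\|\le\bar MQ\cdot Q^{-4}\le Q^{-2}.\tag{5}$$
If the list is empty, return $0$. Pad this procedure so that it always makes the same number $K$ of queries. This number obeys the stated bounds when $c_0$ is large enough.

To obtain a positive tolerance, consider a game with $K$ rounds. In each round, the controller picks $z_k\in25\mathbb B$ and the opponent picks $a_k$ in the ball of radius $\bar M(1+25Q)+1$. The controller then picks $\hat z\in25\mathbb B$. For a given play, let $\eta(F)\ge0$ be the least $\eta$ for which (a) and (b) hold. The controller's payoff is
$$J=\min_F\ \max\big\{\eta(F),\ 2Q^{-2}-\|\nabla F(\hat z)\|\big\},$$
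where $F$ ranges over the class.

By the Arzelà–Ascoli theorem, each class is compact under locally uniform convergence of gradients. For $\mathcal F_{\rm pl}$, uniqueness of the minimizer passes to the limit by (F3). Hence the minimum is attained, and $J$ is a continuous function of the play. Backward induction over the compact action sets shows that the game has a value $J^*$ and that both players have optimal strategies.

By (5), the procedure for exact answers obtains $J>0$ in every play. This includes its play against an optimal opponent, so $J^*>0$. Now use an optimal strategy of the controller and set $\eta=\min\{J^*/2,1/2\}$. If $\eta(F)\le\eta$, then $J\ge J^*$ forces $\|\nabla F(\hat z)\|\le2Q^{-2}$. Answers outside the opponent's ball violate (b), and we simply project them onto it. $\blacksquare$

### 5.3. Analysis of the Closed-Loop System

**Proof of Theorem 1.** By causality, we may freeze $w$ after the time $t$ at which (1) is to be verified. Let $d=\|\dot w\|_t$. Below, $c$ denotes constants that are independent of $t$, the initial condition, $w$, and the attack.

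*Input shaping.* The columns of $e^{A\tau}A^{-1}B$ lie in the reachable subspace of $(A,B)$. Hence there is a bounded matrix function $\Theta$ on $[0,\tau]$, vanishing on $[\tau/2,\tau]$, such that
$$e^{A\tau}A^{-1}B+\int_0^\tau e^{A(\tau-s)}B\,\Theta(s)\,ds=0.$$
To move to the set point $u_k$, apply
$$u(t)=u_k+\Theta(t-t_{k-1})(u_k-u_{k-1}),\qquad t\in(t_{k-1},t_k].$$
For any sequence of set points, $\xi_k=x(t_k)+A^{-1}(Bu_k+Ew(t_k))$ then satisfies
$$\xi_k=e^{A\tau}\xi_{k-1}+\int_{t_{k-1}}^{t_k}e^{A(t_k-s)}A^{-1}E\dot w(s)\,ds.$$
Therefore
$$\|\xi_k\|\le c\big(e^{-\alpha t_k}\|\xi_0\|+d\big).\tag{6}$$

*The controller.* Divide time into epochs of $K$ packets, where $K$ now denotes $W$ plus the number of queries in Proposition 2. For $c_0$ large enough, $\rho\tau K\le1/2$. Epoch $i$ starts at time $T_i=iK\tau$ with a center $\bar u_i$, where $\bar u_0=u(0)$.

The controller uses the set point $\bar u_i$ for $W$ packets, and lets $s_i$ be twice the largest norm received. If $s_i=0$, it keeps this set point for the whole epoch and sets $\bar u_{i+1}=\bar u_i$. Otherwise it runs the procedure of Proposition 2. It implements a query $z$ by the set point $\bar u_i+s_iz/\mu$ and passes $a_k/s_i$ as the answer. It then sets $\bar u_{i+1}=\bar u_i+s_i\hat z/\mu$.

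*Contraction.* Let $\gamma_i=\|\nabla f(\bar u_i,w(T_i))\|$. By (6) and Assumption 2, the signal in each packet of epoch $i$, before multiplication by $M_k$, differs from $\nabla f(u_k,w(T_i))$ by at most
$$\nu_i=c\big(e^{-\rho T_i}\|\xi_0\|+d\big).$$
One of the first $W$ packets is intact, so
$$2(\gamma_i-\nu_i)\le s_i\le2\bar M(\gamma_i+\nu_i).\tag{7}$$

Suppose first that $\gamma_i>\bar M\nu_i/\eta$. Then $\nu_i\le\gamma_i/2$ and $\gamma_i\le s_i\le3\bar M\gamma_i$. The function
$$F(z)=\frac\mu{s_i^2}\Big(f\big(\bar u_i+s_iz/\mu,\,w(T_i)\big)-f\big(\bar u_i,w(T_i)\big)\Big)$$
belongs to the relevant class. The scaled answers satisfy (a) and (b), because $\bar M\nu_i/s_i\le\eta$. Proposition 2 gives
$$\|\nabla f(\bar u_{i+1},w(T_i))\|\le2Q^{-2}s_i\le6\gamma_i/Q\le\gamma_i/2.$$
If instead $\gamma_i\le\bar M\nu_i/\eta$, then (7) and $\|\hat z\|\le25$ bound the same gradient by $c\nu_i$. The change of $w$ during the epoch adds at most $cd$. In both cases,
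$$\gamma_{i+1}\le\tfrac12\gamma_i+c\nu_i.$$
Since $e^{-\rho\tau K}\ge e^{-1/2}>1/2$, summing this recursion and using (7) gives
$$\gamma_i+s_i\le c\big(e^{-\rho T_i}\,\mathrm{err}(0)+d\big).$$

By (F3), $\|\bar u_i-u^*(T_i)\|\le\gamma_i/\mu$, and the minimizer is a Lipschitz function of $w$. Every set point of epoch $i$ lies within $25s_i/\mu$ of $\bar u_i$. Together with (6), this proves (1) at the packet times. The boundedness of $\Theta$ and the variation-of-constants formula extend it to all times. $\blacksquare$

When $f_y=0$, we may take $\nu_i=0$. Then $\gamma_i\le2^{-i}\gamma_0$, and all set points of epoch $i$ lie within $(1+50\bar M)\gamma_i/\mu$ of $u^*$. This gives the settling bound stated in Section 4.2.

### 5.4. Analysis of the Lower Bounds

**Proof of Theorem 2.** We construct packets that are compatible with two costs whose minimizers are opposite.

Let $n=2\lfloor(Q-1)/12\rfloor\ge Q/12$, and divide $[-1,1]$ into $n$ equal cells. For a vector $\theta\in\mathbb R^{2p}$ of cell midpoints, define a cost $f_\theta$ by
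$$(\nabla f_\theta(u))_j=u^j+6\,\mathrm{sat}\big(n(u^j-\theta^j)\big),$$
where superscripts denote coordinates and $\mathrm{sat}$ is the projection onto $[-1,1]$. This cost is $1$-strongly convex and $Q$-smooth. Its minimizer is $\frac{6n}{1+6n}\theta$, which is nonzero because $n$ is even.

A *label* is an element of $\{+,-,\circ\}^{2p}$. At a set point $u$, it determines a packet with coordinates $u^j+6\beta^j$, as follows.

- If $|u^j|\ge1$, then $\beta^j=\mathrm{sign}(u^j)$.
- Otherwise, the symbols $+$ and $-$ give $\beta^j=1$ and $\beta^j=-1$. The symbol $\circ$ gives $\beta^j=n(u^j-\zeta)$, where $\zeta$ is a nearest cell midpoint.

These packets do not depend on $\theta$. For every $u$ and $\theta$, at least one of the $9^p$ labels gives $\nabla f_\theta(u)$.

Say that coordinate $j$ *matches* if $u^j$ lies in the interior of the cell of $\theta^j$. Every packet has $j$th coordinate at most $b_j=\max\{7,|u^j|+6\}$ in absolute value. A nonmatching coordinate of the true gradient has absolute value at least $\frac57b_j$, and a matching coordinate has $b_j=7$. If fewer than $p$ coordinates match, the nonmatching ones carry at least half of $\sum_jb_j^2$. Every packet $a$ then satisfies
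$$\|a\|\le\tfrac75\sqrt2\,\|\nabla f_\theta(u)\|\le2\|\nabla f_\theta(u)\|.$$
With $g=\nabla f_\theta(u)$, this packet is produced by the matrix $M=ag^\top/\|g\|^2$, whose norm is at most $2$.

Choose $\theta$ uniformly at random. The labels, and hence the set points, will be independent of $\theta$. The probability that one of $u_1,\dots,u_K$ has at least $p$ matching coordinates is at most
$$K\binom{2p}p n^{-p}\le K(48/Q)^p.$$

For (a), choose the labels independently and uniformly. Given $\theta$ and the past, each packet is correct with probability at least $9^{-p}$. The probability that some $W$ consecutive packets among the first $K$ are all false is therefore at most $Ke^{-W/9^p}$.

For (b), cycle through the labels. Every window of $2\cdot9^p$ packets contains $9^p$ consecutive packets with the same set point, and hence a correct packet.

In either case, suppose that $K$ is below the asserted bound. The failure probabilities then sum to less than $1/2$. Consequently, one sequence of $K$ packets is produced by an admissible attack for more than half of the vectors $\theta$, where we take $M_k=I$ for correct packets and for $k>K$. These vectors include a pair $\theta,-\theta$. The controller uses the same $u_K$ for both costs, and their minimizers are opposite and nonzero. For one of them $\|u_K-u^*\|\ge\|u^*\|$, which contradicts settling. $\blacksquare$

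## 6. Conclusions

We showed that one intact gradient packet in every $W$ suffices for online optimization of a known stable LTI plant under bounded multiplicative attacks. For smooth strongly convex costs and fixed, known $W$ and $\bar M$, the optimal dimension-free number of packets is $Q^{1/2+o(1)}$. The exponent is the same as without attacks. For $\bar M\ge2$, it cannot be attained under bursts of length $9\ln Q$, or by controllers that hold their set points for too long.

Several questions remain open. We have not determined the exact burst length at which acceleration is lost, whether the subpolynomial factor is necessary, or the optimal exponent under the PL condition. A practical design would also require efficient computation, an explicit stability gain, and robustness to errors in the plant model.
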